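# On a short proof of the limit behaviour of the estimated fourth-order cumulants matrix of a high-dimensional Gaussian white noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the fourth-order cumulants matrix estimated from $N$ samples of an $M$-dimensional complex Gaussian white noise, with $N$ proportional to $M^2$. A theorem of Gouédard and Loubaton states that its non-zero eigenvalues follow a translated Marcenko-Pastur distribution and that, almost surely, there are no outliers. We give a short and complete proof. Both edges are controlled by one deterministic inequality for a penalized largest eigenvalue, obtained from a single use of the Sherman-Morrison formula. The same argument shows that the matrix tends to 0 in spectral norm as soon as $M^2/N\to0$, without a logarithmic factor.

**Keywords:** Fourth-order cumulants, large random matrices, extreme eigenvalues, barrier method.

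## 1 Introduction

Several blind source separation algorithms use fourth-order cumulants because those of a Gaussian noise vanish. Their empirical estimates do not vanish, and in high dimension many small entries may add up to a large matrix. Gouédard and Loubaton [9] described this effect for a white noise of dimension $M$ observed $N$ times. Their main result, [9, Theorem 2], gives the limit eigenvalue distribution and the almost sure limits of the extreme eigenvalues when $N$ is of order $M^2$. They refer to [14] for the distribution. For the extreme eigenvalues, which are the hard part, they point without details to the method of Haagerup and Thorbjørnsen [10] and Schultz [16].

Extreme eigenvalues of related tensor models have been studied through moments of high order [2], [12]. A more elementary route is the barrier method of Batson, Spielman and Srivastava [4], brought to sample covariance matrices by Srivastava and Vershynin [17]. The samples are added one by one, while a barrier is moved so as to stay outside the spectrum. Chafaï and Tikhomirov [8] obtained the exact edges in this way, in probability. The shortest sharp version known to us is that of Webb and Lynch-Davies [18], for sub-Gaussian vectors. Both works construct a shift of the barrier at each step, estimate it by a separate argument for each edge, add a correcting shift, and bound the sum of the corrections. Their hypotheses exclude the present model (see section 2).

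In this paper, no barrier has to be moved. We minimize, over all positions of the barrier, the position plus a penalty. The effect of a new sample is then bounded by keeping the old minimizer, and the resulting exact computation serves both edges. The variational view of barriers comes from Allen-Zhu, Liao and Orecchia [1], and the quantity used as a penalty appears in [18], where it bounds the corrections. Our contribution is to minimize with this penalty, which removes the shifts and the corrections. We import three classical scalar inequalities and the formula for the Marcenko-Pastur transform, but no limit theorem or norm bound for random matrices.

Section 2 describes the model and bounds its quadratic forms. Section 3 contains the main argument, which is valid for all $M$ and $N$. In section 4, we state the theorem of [9] and complete its proof.

**General notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|f\|_p=(\mathbb E|f|^p)^{1/p}$ for a random variable $f$. The constant $C$ is absolute, $C_p$ depends only on $p$, and both may change from line to line.

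Let $L=M(M+1)/2$, and let $(\mathbf e_i)$ be the canonical basis of $\mathbb C^M$. The $M^2\times L$ matrix $\mathbf\Gamma$ has columns $\mathbf e_i\otimes\mathbf e_i$ and $(\mathbf e_i\otimes\mathbf e_j+\mathbf e_j\otimes\mathbf e_i)/\sqrt2$, $i<j$. Thus $\mathbf\Gamma^*\mathbf\Gamma=\mathbf I$ and $2\mathbf\Gamma\mathbf\Gamma^*=\mathbf I+\mathbf\Pi$, where $\mathbf\Pi$ exchanges the two tensor factors.

The Sherman-Morrison formula is used in the following form. If $\mathbf Q$ is positive definite, $t$ is real and $t\,\mathbf x^*\mathbf Q\mathbf x<1$, then $\mathbf Q^{-1}-t\,\mathbf x\mathbf x^*$ is positive definite and

$$(\mathbf Q^{-1}-t\,\mathbf x\mathbf x^*)^{-1}=\mathbf Q+\frac{t\,\mathbf Q\mathbf x\mathbf x^*\mathbf Q}{1-t\,\mathbf x^*\mathbf Q\mathbf x}.\tag{1}$$

## 2 Presentation of the model.

Let $\mathbf y_n=\sigma\mathbf g_n$, $n=1,\dots,N$, where the $\mathbf g_n$ are independent $\mathcal N_c(0,\mathbf I_M)$ vectors, and let $\hat{\mathbf R}_N=\frac1N\sum_n\mathbf y_n\mathbf y_n^*$. The estimated fourth-order cumulants matrix is

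$$\hat{\mathbf C}_N=\frac1N\sum_{n=1}^N(\mathbf y_n\otimes\mathbf y_n)(\mathbf y_n\otimes\mathbf y_n)^*-(\mathbf I+\mathbf\Pi)(\hat{\mathbf R}_N\otimes\hat{\mathbf R}_N).$$

We set

$$\mathbf x_n=\frac1{\sqrt2}\mathbf\Gamma^*(\mathbf g_n\otimes\mathbf g_n),\qquad\mathbf S_N=\frac1N\sum_{n=1}^N\mathbf x_n\mathbf x_n^*,\qquad c_N=\frac LN.$$

Wick's formula gives $\mathbb E(\mathbf g_n\otimes\mathbf g_n)(\mathbf g_n\otimes\mathbf g_n)^*=\mathbf I+\mathbf\Pi$, so that $\mathbb E\,\mathbf x_n\mathbf x_n^*=\mathbf I_L$. Since $\mathbf\Pi$ fixes $\mathbf y_n\otimes\mathbf y_n$ and commutes with $\hat{\mathbf R}_N\otimes\hat{\mathbf R}_N$, we have

$$\hat{\mathbf C}_N=\mathbf\Gamma\mathbf K_N\mathbf\Gamma^*,\qquad\mathbf K_N=2\sigma^4\mathbf S_N-2\mathbf\Gamma^*(\hat{\mathbf R}_N\otimes\hat{\mathbf R}_N)\mathbf\Gamma.\tag{2}$$

The three classical inequalities that we need are the following, where $p\ge2$.

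- **Equivalence of moments** [11, Theorem 5.10]. A polynomial $f$ of degree at most 4 in any number of jointly Gaussian variables satisfies $\|f\|_p\le C_p\|f\|_1$.
- **Poincaré inequality** [5, Theorem 3.20]. A real polynomial $f$ in independent $\mathcal N(0,\frac12)$ variables satisfies $\operatorname{Var}f\le\frac12\mathbb E\|\nabla f\|^2$.
- **Burkholder's inequality** [7], combined with Minkowski's. Martingale differences $d_1,\dots,d_N$ satisfy $\|\sum_nd_n\|_p\le C_p\sqrt N\max_n\|d_n\|_p$.

The first two control the quadratic forms of $\mathbf x=\mathbf x_1$ and $\mathbf g=\mathbf g_1$ (see [6] for related variance bounds).

**Lemma 1.** *For each deterministic $L\times L$ matrix $\mathbf B\ge0$ and each $p\ge2$,*

$$\|\mathbf x^*\mathbf B\mathbf x-\operatorname{Tr}\mathbf B\|_p\le C_p\min\big(\operatorname{Tr}\mathbf B,\ \sqrt M\,\|\mathbf B\|_F\big).$$

*The same holds with $\mathbf g$ in place of $\mathbf x$ and $\mathbf B$ of size $M\times M$.*

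*Proof.* The variable $f=\mathbf x^*\mathbf B\mathbf x$ is a non-negative polynomial of degree at most 4 in the real and imaginary parts of $\mathbf g$, with mean $\operatorname{Tr}\mathbf B$. By equivalence of moments, it suffices to bound $\|f-\mathbb Ef\|_1$. This is at most $2\operatorname{Tr}\mathbf B$, and also at most $(\operatorname{Var}f)^{1/2}$.

The differential of $\mathbf g\mapsto\mathbf x$ has norm at most $\sqrt2\|\mathbf g\|$, so $\|\nabla f\|^2\le8\|\mathbf g\|^2\|\mathbf B\mathbf x\|^2$. The Poincaré inequality, followed by Cauchy-Schwarz and equivalence of moments, gives

$$\operatorname{Var}f\le4\,\mathbb E\big(\|\mathbf g\|^2\|\mathbf B\mathbf x\|^2\big)\le C\,\mathbb E\|\mathbf g\|^2\;\mathbb E\|\mathbf B\mathbf x\|^2=CM\|\mathbf B\|_F^2.$$

For $f=\mathbf g^*\mathbf B\mathbf g$, the same argument applies with $\|\nabla f\|=2\|\mathbf B\mathbf g\|$. ∎

The factor $\sqrt M$ cannot be removed. If $\mathbf B$ projects on the coordinates $g_1g_2,\dots,g_1g_M$ of $\mathbf x$, then $\mathbf x^*\mathbf B\mathbf x=|g_1|^2\sum_{j\ge2}|g_j|^2$ fluctuates on the scale of its mean. This violates the projection hypotheses of [8] and the concentration hypothesis of the local law in [13]. Moreover, $\mathbf x$ is not sub-Gaussian, whereas [18] requires it.

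## 3 Bounds on the eigenvalues, and a condition for $\|\hat{\mathbf C}_N\|\to0$.

The following proposition contains the hard part of the theorem.

**Proposition 1.** *Let $M,N\ge1$, $p\ge2$ and $\tau\ge1$. With probability at least $1-C_pN\tau^{-p}$, every eigenvalue $\lambda$ of $\mathbf S_N$ satisfies*

$$|\sqrt\lambda-1|\le\sqrt{\frac LN}+3\tau\sqrt{\frac MN}.\tag{3}$$

*The same holds for $\sigma^{-2}\hat{\mathbf R}_N$, with $L$ replaced by $M$.*

We first introduce the penalized largest eigenvalue. Fix $s>0$ and $\kappa\ge1$. For a Hermitian $L\times L$ matrix $\mathbf A$, put $h_{\mathbf A}(u)=s-\operatorname{Tr}(u\mathbf I-\mathbf A)^{-1}$. Call $u$ *admissible* if $u>\lambda_{\max}(\mathbf A)$ and $h_{\mathbf A}(u)>0$, and define

$$V(\mathbf A)=\min_{u\text{ admissible}}\left(u+\frac{\kappa^2}{h_{\mathbf A}(u)}\right).\tag{4}$$

On $(\lambda_{\max}(\mathbf A),\infty)$, the function $h_{\mathbf A}$ increases from $-\infty$ to $s$. The admissible points thus form an open half-line. The function in (4) tends to $+\infty$ at both of its ends, so the minimum is attained. We have

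$$\lambda_{\max}(\mathbf A)\le V(\mathbf A),\qquad V(\mathbf 0)\le\frac{(\sqrt L+\kappa)^2}{s},\tag{5}$$

where the second bound comes from the choice $u=\sqrt L(\sqrt L+\kappa)/s$.

**Lemma 2.** *Let $t\in\{1,-1\}$ satisfy $ts<1$. There are matrices $\mathbf P,\mathbf B\ge0$, which are continuous functions of $\mathbf A$, such that*

$$\operatorname{Tr}\mathbf P=1,\qquad\operatorname{Tr}\mathbf B+(\kappa-1)\|\mathbf B\|_F\le s,\tag{6}$$

*and such that every vector $\mathbf x$ with $\mathbf x^*\mathbf B\mathbf x\le s$ satisfies*

$$V(\mathbf A+t\,\mathbf x\mathbf x^*)\le V(\mathbf A)+\frac{t\,\mathbf x^*\mathbf P\mathbf x}{1-ts}.\tag{7}$$

*Proof.* Let $u$ be a minimizer in (4), and write $\mathbf Q=(u\mathbf I-\mathbf A)^{-1}$ and $h=s-\operatorname{Tr}\mathbf Q$. The derivative $1-\kappa^2\operatorname{Tr}\mathbf Q^2/h^2$ vanishes, that is,

$$h=\kappa\|\mathbf Q\|_F.\tag{8}$$

Since $\operatorname{Tr}\mathbf Q+\kappa\|\mathbf Q\|_F$ is continuous in $(\mathbf A,u)$ and strictly decreasing in $u$, this determines $u$ as a continuous function of $\mathbf A$. We take

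$$\mathbf P=\frac{\kappa^2\mathbf Q^2}{h^2},\qquad\mathbf B=\mathbf Q+\frac{\mathbf Q^2}{h}.$$

By (8), $\operatorname{Tr}\mathbf P=1$, $\operatorname{Tr}\mathbf B=s-h+h/\kappa^2$ and $\|\mathbf B\|_F\le h/\kappa+h/\kappa^2$. This proves (6).

Now put $a=1-t\,\mathbf x^*\mathbf Q\mathbf x$ and $b=1-t\,\mathbf x^*\mathbf B\mathbf x$, so that $a-b=t\,\mathbf x^*\mathbf Q^2\mathbf x/h$. Both numbers are positive: this is clear if $t=-1$, and $a\ge b\ge1-s>0$ if $t=1$. By (1), $u>\lambda_{\max}(\mathbf A+t\,\mathbf x\mathbf x^*)$ and

$$h_{\mathbf A+t\mathbf x\mathbf x^*}(u)=h-\frac{t\,\mathbf x^*\mathbf Q^2\mathbf x}{a}=\frac{hb}{a}>0.$$

The same $u$ is therefore admissible for $\mathbf A+t\,\mathbf x\mathbf x^*$, and

$$V(\mathbf A+t\,\mathbf x\mathbf x^*)-V(\mathbf A)\le\frac{\kappa^2}{h}\cdot\frac{a-b}{b}=\frac{t\,\mathbf x^*\mathbf P\mathbf x}{1-t\,\mathbf x^*\mathbf B\mathbf x}.$$

For either sign of $t$, the function $q\mapsto t/(1-tq)$ increases on $[0,s]$. This gives (7). ∎

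*Proof of Proposition 1.* We take $t=1$ for the upper bound on $\sqrt\lambda$ and $t=-1$ for the lower bound. Put

$$\kappa=1+\tau\sqrt M,\qquad r=\sqrt L+\kappa,\qquad\nu=\sqrt N+t\tau.$$

Then $\nu+tr=\sqrt N+t(\tau+r)$, and $\tau+r\le\sqrt L+3\tau\sqrt M$. If $\nu+tr\le0$, then $t=-1$ and the lower bound is trivial. Otherwise $\nu>0$, and it suffices to prove, with the stated probability, that

$$\lambda_{\max}(tN\mathbf S_N)\le t(\nu+tr)^2.\tag{9}$$

Choose $s=r/(\nu+tr)$, so that $1-ts=\nu/(\nu+tr)>0$. Let $\mathbf P_n,\mathbf B_n$ be the matrices that Lemma 2 associates with $t\sum_{k<n}\mathbf x_k\mathbf x_k^*$. They depend only on $\mathbf x_1,\dots,\mathbf x_{n-1}$, so Lemma 1 applies to them conditionally on these vectors. We use it twice.

First, by Markov's inequality and (6), outside an event of probability at most $C_pN\tau^{-p}$,

$$\mathbf x_n^*\mathbf B_n\mathbf x_n\le\operatorname{Tr}\mathbf B_n+\tau\sqrt M\,\|\mathbf B_n\|_F\le s\qquad\text{for all }n\le N.$$

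Second, the variables $\mathbf x_n^*\mathbf P_n\mathbf x_n-1$ are martingale differences with $p$-norms at most $C_p$, because $\operatorname{Tr}\mathbf P_n=1$. Let $T=\sum_n\mathbf x_n^*\mathbf P_n\mathbf x_n$. By the inequalities of Burkholder and Markov, $|T-N|\le\tau\sqrt N$ outside an event of probability at most $C_p\tau^{-p}$. In that case $|\sqrt T-\sqrt N|\le\tau$, and so $tT\le t\nu^2$.

Outside these two events, we sum (7) over $n$ and use (5):

$$\lambda_{\max}(tN\mathbf S_N)\le V(\mathbf 0)+\frac{tT}{1-ts}\le\frac{r^2}{s}+\frac{t\nu^2}{1-ts}=t(\nu+tr)^2.$$

This is (9). Only independence, isotropy and Lemma 1 were used, so the proof applies equally to the vectors $\mathbf g_n$ in dimension $M$. ∎

Suppose now that $M=M(N)$ satisfies $M^2=O(N)$, and take $\tau=N^{1/8}$ and $p=24$. The exceptional probability is $O(N^{-2})$, and the last term of (3) is $O(N^{-1/8})$. By the Borel-Cantelli lemma, almost surely,

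$$\max_{\lambda\text{ eigenvalue of }\mathbf S_N}|\sqrt\lambda-1|\le\sqrt{c_N}+o(1).\tag{10}$$

Likewise $\|\hat{\mathbf R}_N-\sigma^2\mathbf I\|\to0$ almost surely, because $M/N\to0$. Hence $\|\hat{\mathbf R}_N\otimes\hat{\mathbf R}_N-\sigma^4\mathbf I\|\to0$, and (2) yields

$$\|\mathbf K_N-2\sigma^4(\mathbf S_N-\mathbf I)\|\to0\quad\text{a.s.}\tag{11}$$

Two comments are in order. First, (10) and (11) show that $\|\hat{\mathbf C}_N\|\to0$ almost surely whenever $M^2/N\to0$. In [9, Proposition 1], this is obtained under the stronger condition $M^2\log N/N\to0$, together with an explicit rate that we do not reprove.

Second, the link with earlier barrier arguments can now be made precise. With a penalty linear in $\operatorname{Tr}\mathbf Q$, (4) would be the dual form of the regularized largest eigenvalue of [1]. In [18], the constraint $\operatorname{Tr}\mathbf Q+\kappa\|\mathbf Q\|_F\le s$ is restored after each step by a correcting shift. Here it holds automatically, being the first-order condition (8). The counterpart of (7) is [18, (3.4)], whose two halves are proved separately by comparing resolvents at different points. Lemma 2 uses a single point for both signs. Since $V$ is defined on all Hermitian matrices, there is also no invariant to maintain along the sequence.

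## 4 Study of the regime where $N$ is proportional to $M^2$.

As in [9], we assume that $c_N\to c_*\in(0,1]$. The Marcenko-Pastur distribution $\mathrm{MP}(1,c_*)$ has support $[(1-\sqrt{c_*})^2,(1+\sqrt{c_*})^2]$. For $z>0$, the integral $w(z)$ of $\lambda\mapsto(\lambda+z)^{-1}$ against it is the positive solution of

$$zw+\frac{w}{1+c_*w}=1\tag{12}$$

(see [15]). Its image under multiplication by $2\sigma^4$ is denoted by $\mathrm{MP}(2\sigma^4,c_*)$. The matrix written $\mathbf\Sigma_N\mathbf\Sigma_N^*$ in [9] is $2\sigma^4\mathbf S_N$.

**Theorem 1** ([9, Theorem 2]). *The following statements hold almost surely.*

*(i) The empirical eigenvalue distribution of $2\sigma^4\mathbf S_N$ converges weakly to $\mathrm{MP}(2\sigma^4,c_*)$.*

*(ii) The smallest and largest eigenvalues of $2\sigma^4\mathbf S_N$ tend to $2\sigma^4(1-\sqrt{c_*})^2$ and $2\sigma^4(1+\sqrt{c_*})^2$. In particular, for every $\epsilon>0$ and all large $N$, its spectrum is contained in*

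$$[\,2\sigma^4(1-\sqrt{c_N})^2-\epsilon,\ 2\sigma^4(1+\sqrt{c_N})^2+\epsilon\,].$$

*(iii) For all large $N$, the kernel of $\hat{\mathbf C}_N$ has dimension exactly $M^2-L=M(M-1)/2$. The empirical distribution of the $L$ other eigenvalues converges weakly to $\mathrm{MP}(2\sigma^4,c_*)$ translated by $-2\sigma^4$. For every $\epsilon>0$ and all large $N$, these eigenvalues belong to*

$$[\,-2\sigma^4(2\sqrt{c_N}-c_N)-\epsilon,\ 2\sigma^4(2\sqrt{c_N}+c_N)+\epsilon\,].$$

*Proof of (i).* We use the standard leave-one-out argument (see [3], [14], [19]) on the negative real axis. Let $\mu_N$ be the empirical eigenvalue distribution of $\mathbf S_N$. Fix $z>0$ and put

$$\mathbf G=(N\mathbf S_N+Nz\mathbf I)^{-1},\qquad\mathbf G_n=(N\mathbf S_N-\mathbf x_n\mathbf x_n^*+Nz\mathbf I)^{-1},$$

$$q_n=\mathbf x_n^*\mathbf G_n\mathbf x_n,\qquad\alpha_N=\operatorname{Tr}\mathbf G=c_N\int\frac{d\mu_N(\lambda)}{\lambda+z}.$$

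The matrix $\mathbf G_n$ is independent of $\mathbf x_n$, and $\|\mathbf G_n\|\le1/(Nz)$. Lemma 1 therefore gives

$$\|q_n-\operatorname{Tr}\mathbf G_n\|_{12}\le\frac{C\sqrt{ML}}{Nz}=O(N^{-1/4}).$$

Hence $\mathbb P(\max_n|q_n-\operatorname{Tr}\mathbf G_n|>\epsilon)=O(N^{-2})$ for each $\epsilon>0$. Moreover, (1) shows that

$$0\le\operatorname{Tr}\mathbf G_n-\alpha_N=\frac{\mathbf x_n^*\mathbf G_n^2\mathbf x_n}{1+q_n}\le\frac1{Nz},\qquad\mathbf x_n^*\mathbf G\mathbf x_n=\frac{q_n}{1+q_n}.$$

By the Borel-Cantelli lemma, $\max_n|q_n-\alpha_N|\to0$ almost surely. Taking the trace of $\mathbf G(\mathbf S_N+z\mathbf I)=\mathbf I/N$, we obtain

$$c_N=z\alpha_N+\frac1N\sum_{n=1}^N\frac{q_n}{1+q_n}=z\alpha_N+\frac{\alpha_N}{1+\alpha_N}+o(1).$$

The map $\alpha\mapsto z\alpha+\alpha/(1+\alpha)$ is an increasing homeomorphism of $[0,\infty)$. Comparison with (12) thus gives $\alpha_N/c_N\to w(z)$.

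Almost surely, this holds for all rational $z>0$. By analyticity, every vague limit point of $(\mu_N)$ then has the same Stieltjes transform as $\mathrm{MP}(1,c_*)$, and so equals it. As this limit is a probability measure, the convergence is weak.

*Proof of (ii).* By (10),

$$\liminf\lambda_{\min}(\mathbf S_N)\ge(1-\sqrt{c_*})^2,\qquad\limsup\lambda_{\max}(\mathbf S_N)\le(1+\sqrt{c_*})^2.$$

By (i), every neighbourhood of either end of the support contains an eigenvalue of $\mathbf S_N$ for all large $N$. This gives both limits. The inclusion follows because $c_N\to c_*$.

*Proof of (iii).* By (2), the eigenvalues of $\hat{\mathbf C}_N$ are those of $\mathbf K_N$ together with $M^2-L$ zeros. By (11) and Weyl's inequality, the ordered eigenvalues of $\mathbf K_N$ and of $2\sigma^4(\mathbf S_N-\mathbf I)$ differ uniformly by $o(1)$. The limit distribution and the inclusion thus follow from (i) and (ii).

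It remains to check that $\mathbf K_N$ is almost surely invertible when $N\ge\max(M,3)$. Its determinant is a polynomial in the real and imaginary parts of the $\mathbf y_n$. Take $\mathbf y_n=\mathbf e_n$ for $n\le M$ and $\mathbf y_n=0$ otherwise. Then $\mathbf K_N$ is diagonal, with non-zero entries $1/N-2/N^2$ and $-2/N^2$. The polynomial is therefore not identically zero, and it vanishes with probability 0. ∎

In particular, $\|\hat{\mathbf C}_N\|\to2\sigma^4(2\sqrt{c_*}+c_*)>0$ almost surely. The condition $M^2/N\to0$ of section 3 is thus of the right order.

## 5 Concluding remarks.

The almost sure absence of outliers, which is the difficult part of the theorem of [9], reduces to summing inequality (7) over the samples. No expansion of the expected resolvent, enumeration of walks or construction of barrier shifts is needed. In the study of $\mathbf S_N$, the distribution of the samples enters only through isotropy and Lemma 1, so the proof covers any independent isotropic vectors that satisfy this lemma. The case where sources are added to the noise, which motivates [9], is not treated here.
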